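# Characterizations of Nonlinear Shapley Values in TU-Games via Fixed-Population Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characterizations of values by consistency usually prescribe the solution for two-player games, or impose linearity or covariance. We determine what Hart–Mas-Colell consistency implies without these assumptions. On the class of all TU-games with a fixed set of at least three players, a solution satisfies efficiency, equal treatment, continuity, and the nullified-game version of this axiom if and only if it is a *$u$-Shapley value*. Such a value balances the players' contributions when payoffs are measured by a continuous, strictly increasing utility $u$. The utility is derived from the axioms and, with $u(0)=0$, is unique up to scale. If equal treatment and continuity are replaced by the null player property and strict monotonicity in the grand coalition worth, the same conclusion holds with one utility for each player. Under an additional condition on two-player games, both results extend to variable populations, including positive solutions of positive games, where logarithmic utility gives the proportional value.

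## 1 Introduction

Consistency is a standard route to values for cooperative games with transferable utility (TU-games). It requires that, once some players have been paid, solving the residual game leaves the payoffs of the others unchanged. In most characterizations, it serves to extend a formula that has been assumed for two players. Hart and Mas-Colell (1989) extend equal division of the surplus and obtain the value of Shapley (1953). Ortmann (2000) and Feldman (1999) extend proportional division and obtain the proportional value.

The recent work on *fixed-population* consistency, in which paid players become null instead of leaving, follows the same pattern. Funaki, Koriyama, Nakada, and Tamura (2025) characterize the proportional division value by efficiency, a projection version of nullified-game consistency, and proportionality when only two players are not null. They note that this value ignores intermediate coalitions. The Hart–Mas-Colell (HM) version of the axiom does use these coalitions, and Funaki et al. (2026) show that it selects the Shapley value among efficient, linear, and symmetric solutions.

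In this paper, we ask what the HM version implies when no formula and no algebraic structure is assumed. Are equal surplus division and proportional division isolated cases, or instances of one principle that consistency forces? We show that there is one principle: *contributions must be balanced in some utility scale*. We establish three sets of results, each for at least three players.

First, on the class of all games, efficiency, the null player property, strict monotonicity in the grand coalition worth, and consistency characterize the $u$-Shapley values, where $u$ lists one utility function for each player (Theorem 1). Neither symmetry nor continuity is assumed.

Second, on the same class, efficiency, equal treatment, continuity, and consistency characterize the $u$-Shapley values with a common utility (Theorem 2). This is our main result. Its axioms say nothing about how two unequal players should be treated. Monotonicity, the null player property, a potential, and a cardinal utility are all consequences.

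Third, we locate familiar solutions. Within the family of Theorem 2, homogeneity selects power utilities, and composition up selects the Shapley value (Corollary 1). Both theorems hold for variable populations if null players get zero in two-player games. They also hold for positive solutions of positive games if additive two-player games are divided according to stand-alone worths (Theorem 3).

Our results are related to several earlier contributions. Hart and Mas-Colell (1989) derive the weighted Shapley values from consistency together with efficiency, covariance, and strict monotonicity in two-player games. Theorems 1 and 3 describe all solutions that appear when covariance is replaced by the null player property. Dietzenbacher and Sudhölter (2022) classify set-valued solutions of convex games under variants of HM consistency, using covariance and superadditivity among other axioms.

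The construction of $u$-Shapley values is essentially known. It amounts to applying the egalitarian solution of Myerson (1980) and Kalai and Samet (1985) to the attainable utility vectors, and Hart and Mas-Colell (1989) show that this solution has a potential and is consistent. Our contribution is the converse: the utilities are not part of the data, yet the axioms produce them. To our knowledge, this is new in both the fixed-population and the variable-population model.

Representation theorems of this kind are central in other allocation models. For bankruptcy problems, Young (1987) shows that equal treatment, continuity, and consistency characterize the parametric rules, and Young (1988) obtains a utility by adding composition and strict monotonicity conditions. Lensberg (1987) derives separable welfare functions from consistency in bargaining. Schlegel (2026) classifies the consistent bankruptcy rules that satisfy both composition axioms. Theorem 2 is a counterpart of Young's 1987 theorem for HM consistency. It yields a utility without a composition axiom and without replicating players.

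Section 2 presents the model. Sections 3 and 4 prove the two characterizations. Section 5 treats homogeneity, composition, and proportionality, and Section 6 concludes. The Appendix proves a lemma on maps of the real line.

## 2 The Model

Fix a finite player set $N$ with $|N|\ge3$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and $\mathcal V$ denotes the set of *all* games. We omit braces around singletons. A solution is a function $\varphi:\mathcal V\to\mathbb R^N$.

For $T\subseteq N$, let $v|_T(S):=v(S\cap T)$. We say that $T$ *carries* $v$ if $v=v|_T$, and that $i$ is *null* if $N\setminus i$ carries $v$. Players $i$ and $j$ are *symmetric* if $v(S\cup i)=v(S\cup j)$ for each $S\subseteq N\setminus\{i,j\}$. The game $v^\alpha$ agrees with $v$ except that $v^\alpha(N)=\alpha$.

A *utility profile* is a list $u=(u_i)_{i\in N}$ of continuous, strictly increasing functions $u_i:\mathbb R\to\mathbb R$ with $u_i(0)=0$. They may be bounded. The profile is *common* if all $u_i$ coincide, and we then write $u$ for this function. The *$u$-potential* of $v$ is the function $\Pi:2^N\to\mathbb R$ with $\Pi(\emptyset)=0$ and
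$$\sum_{i\in S}u_i^{-1}\big(\Pi(S)-\Pi(S\setminus i)\big)=v(S)\qquad\text{for each }S\subseteq N.\tag{1}$$
The *$u$-Shapley value* is
$$Sh^u_i(v):=u_i^{-1}\big(\Pi(N)-\Pi(N\setminus i)\big).$$
For $u_i(x)=x$, this is the Shapley value. For $u_i(x)=x/w_i$ with $w_i>0$, it is a weighted Shapley value (Hart and Mas-Colell, 1989).

**Lemma 1.** Each game has a unique $u$-potential, which depends continuously on the game.

*Proof.* We argue by induction on $|S|$. The unknown $\Pi(S)$ must lie in each of the open intervals $\Pi(S\setminus i)+u_i(\mathbb R)$, $i\in S$. The intervals of $i$ and $j$ both contain
$$\Pi(S\setminus i)+\Pi(S\setminus j)-\Pi(S\setminus\{i,j\}).$$
Since they meet pairwise, their intersection is a nonempty open interval. On it, the left side of (1) is strictly increasing in $\Pi(S)$. Each end of the intersection, finite or not, is an end of one of the intervals, so the left side runs from $-\infty$ to $+\infty$. The left side is also jointly continuous in $\Pi(S)$ and the earlier values of $\Pi$, on an open set. Hence there is a unique root, and it varies continuously. ∎

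The function $S\mapsto\Pi(S\cap T)$ satisfies (1) for $v|_T$. Therefore,
$$u_i\big(Sh^u_i(v|_T)\big)=\Pi(T)-\Pi(T\setminus i)\qquad\text{for each }i\in N.\tag{2}$$
It follows that $\varphi=Sh^u$ has *balanced contributions in utility*: for distinct $i,j\in T$,
$$u_i\big(\varphi_i(v|_T)\big)-u_i\big(\varphi_i(v|_{T\setminus j})\big)=u_j\big(\varphi_j(v|_T)\big)-u_j\big(\varphi_j(v|_{T\setminus i})\big).\tag{3}$$
In an additive game, $\Pi(S)=\sum_{i\in S}u_i(v(i))$, so each player $i$ receives $v(i)$.

## 3 Nullified-Game Consistency and Monotonicity

Nullified-game consistency is due to Kaneko and Nakada (2025). We use the HM version of Funaki et al. (2026). Given $\varphi$ and $S\subseteq N$, write $S^c=N\setminus S$ and define
$$R^S(v)(T):=\begin{cases}v(T\cup S^c)-\sum_{k\in S^c}\varphi_k(v|_{T\cup S^c})&\text{if }T\cap S\neq\emptyset,\\[2pt] 0&\text{otherwise.}\end{cases}$$
Members of $S$ cooperate with the outsiders, pay them what the solution prescribes, and keep the rest. The outsiders are null in $R^S(v)$.

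**HM Nullified-Game Consistency**: For each $v\in\mathcal V$, each $S\subseteq N$ with $|S|\ge2$, and each $i\in S$, $\varphi_i(v)=\varphi_i(R^S(v))$.

We call this axiom *consistency* for short. The next three axioms are standard.

**Efficiency**: For each $v\in\mathcal V$, $\sum_{i\in N}\varphi_i(v)=v(N)$.

**Null Player Property**: If $i$ is null in $v$, then $\varphi_i(v)=0$.

**Strict Grand-Coalition Monotonicity**: For each $v\in\mathcal V$ and each $i\in N$, $\varphi_i(v^\alpha)$ is strictly increasing in $\alpha$.

**Theorem 1.** Let $|N|\ge3$. A solution $\varphi:\mathcal V\to\mathbb R^N$ satisfies *efficiency*, the *null player property*, *strict grand-coalition monotonicity*, and *consistency* if and only if $\varphi=Sh^u$ for some utility profile $u$. The profile is unique up to a common positive factor.

We first outline the argument. As the joint worth of two players varies, their payoffs trace a curve, which we read as a map from one player's payoff to the other's. Consistency in three-player games relates these maps (Claims 1 and 2). It implies that a composition of them with a fixed point is the identity (Claim 3). A local form of Hölder's theorem then provides scales in which all the maps are translations (Claim 4). Claim 5 identifies the size of each translation.

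*Proof.* $(\Leftarrow)$ Efficiency and the null player property follow from (1) and (2). Raising $v(N)$ raises $\Pi(N)$ and changes no other value of $\Pi$, which gives strict monotonicity. By (1) and (2),
$$R^S(v)(T)=\sum_{i\in T\cap S}Sh^u_i(v|_{T\cup S^c}).$$
Thus $T\mapsto\Pi(T\cup S^c)-\Pi(S^c)$ is the $u$-potential of $R^S(v)$, and consistency follows.

$(\Rightarrow)$ We begin with notation that does not rely on monotonicity. For distinct $i,j$, consider the game carried by $\{i,j\}$ with $v(i)=a$, $v(j)=b$, and $v(\{i,j\})=s$. Let $f_{ij}(a,b,s)$ be the pair of payoffs of $i$ and $j$. Its coordinates sum to $s$. We call
$$\Gamma_{ij}(a,b):=\{f_{ij}(a,b,s):s\in\mathbb R\}$$
a *path*. Consistency for the pair $\{i,j\}\subseteq T$ in the game $v|_T$, together with efficiency and the null player property, gives
$$\big(\varphi_i(v|_T),\varphi_j(v|_T)\big)\in\Gamma_{ij}\big(\varphi_i(v|_{T\setminus j}),\varphi_j(v|_{T\setminus i})\big).\tag{4}$$

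For distinct $i,j,k$, a *cube* is a list
$$\big[a_i,a_j,a_k;\ (y_{ij},y_{ji}),\ (y_{ik},y_{ki}),\ (y_{jk},y_{kj})\big]$$
whose three pairs lie on $\Gamma_{ij}(a_i,a_j)$, $\Gamma_{ik}(a_i,a_k)$, and $\Gamma_{jk}(a_j,a_k)$, respectively. For $E\in\mathbb R$, consider the game carried by $\{i,j,k\}$ with stand-alone worths $a_l$, pair worths $y_{lm}+y_{ml}$, and $v(\{i,j,k\})=E$. Let $x(E)$ be the payoff vector of the three players. In the subgame of $\{l,m\}$, the payoffs are $(y_{lm},y_{ml})$. Hence, by (4), $x=x(E)$ satisfies
$$(x_i,x_j)\in\Gamma_{ij}(y_{ik},y_{jk}),\quad(x_i,x_k)\in\Gamma_{ik}(y_{ij},y_{kj}),\quad(x_j,x_k)\in\Gamma_{jk}(y_{ji},y_{ki}).\tag{5}$$
We call these three paths, in this order, the *upper paths* of the cube.

**Claim 1.** Both coordinates of $f_{ij}(a,b,s)$ are strictly increasing in $s$.

*Proof of Claim 1.* Let $v$ be the game defining $f_{ij}(a,b,s)$. Since $v^\alpha|_T=v|_T$ for $T\ne N$, (4) shows that $(\varphi_i(v^\alpha),\varphi_j(v^\alpha))\in\Gamma_{ij}(a,b)$ for each $\alpha$. All payoffs increase strictly with $\alpha$ and sum to $\alpha$, so they are continuous in $\alpha$. Thus $\varphi_i(v^\alpha)+\varphi_j(v^\alpha)$ covers an open interval around $s$, on which both coordinates of $f_{ij}(a,b,\cdot)$ increase strictly. Since $s$ is arbitrary, the claim follows. ∎

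This is the only use of the monotonicity axiom.

**Claim 2.** The paths have the following properties.

- **(P1)** $\Gamma_{ij}(a,b)$ is the graph of an increasing homeomorphism between two open intervals, and $\Gamma_{ji}(b,a)$ is the graph of its inverse.
- **(P2)** $(a,0)\in\Gamma_{ij}(a,0)$.
- **(P3)** For each cube, the three conditions in (5) have a common solution, and any two of them imply the third.

*Proof of Claim 2.* The coordinates of $f_{ij}(a,b,s)$ increase strictly and sum to $s$, so they are continuous in $s$. This gives (P1). The null player property gives (P2).

For (P3), each $x(E)$ is a common solution. Suppose that $x$ satisfies two of the conditions, and let $E=x_i+x_j+x_k$. By (P1), the three coordinates of $x-x(E)$ have the same sign. They sum to zero, so $x=x(E)$. ∎

Claims 3–5 use only (P1)–(P3). A *path map from $i$ to $j$* is a function whose graph is some $\Gamma_{ij}(a,b)$. Let $\kappa^{ij}_x$ be the path map with graph $\Gamma_{ij}(x,0)$. It sends $x$ to $0$. A *chain from $i$ to $j$* is a composition, with nonempty domain, of path maps along a finite sequence of players that starts at $i$ and ends at $j$. Each chain is an increasing homeomorphism between open intervals.

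**Claim 3.** A chain from $i$ to $i$ that has a fixed point is the identity on its domain.

*Proof of Claim 3.* Let $\gamma$ have graph $\Gamma_{ij}(a,b)$, let $\gamma(x)=y$, and let $k\ne i,j$. The cube $[a,b,0;(x,y),(a,0),(b,0)]$ has upper paths $\Gamma_{ij}(a,b)$, $\Gamma_{ik}(x,0)$, and $\Gamma_{jk}(y,0)$. By (P3),
$$\kappa^{jk}_y\circ\gamma=\kappa^{ik}_x\quad\text{near }x.\tag{6}$$

Fix a player $o$, and set $\chi^i_x:=\kappa^{io}_x$ for $i\neq o$. To define $\chi^o_x$, let $\gamma$ be a path map from $o$ to $j$ with $\gamma(x)=y$, and let $k\ne o,j$. Applying (6) first to $\kappa^{jk}_y$ and then to $\gamma$, we obtain
$$\kappa^{jo}_y\circ\gamma=\kappa^{ko}_0\circ\kappa^{jk}_y\circ\gamma=\kappa^{ko}_0\circ\kappa^{ok}_x\quad\text{near }x.\tag{7}$$
The choice $\gamma=\kappa^{oj}_x$ shows that, near $x$, the last expression is the same for all $k\ne o$. Denote it by $\chi^o_x$.

Now every path map $\gamma$ from any $i$ to any $j$ satisfies
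$$\chi^j_{\gamma(x)}\circ\gamma=\chi^i_x\quad\text{near }x.$$
This is (6) if $i,j\neq o$, it is (7) if $i=o$, and it is (7) for $\gamma^{-1}$ if $j=o$. The identity passes to chains. If a chain $\sigma$ from $i$ to $i$ fixes $x$, then $\chi^i_x\circ\sigma=\chi^i_x$ near $x$, so $\sigma$ is the identity near $x$. The set of fixed points is therefore open and closed in the domain of $\sigma$, which is an interval. ∎

**Claim 4.** There is a utility profile $u$ such that $u_i(x)-u_j(y)$ is constant on each path $\Gamma_{ij}(a,b)$.

*Proof of Claim 4.* Fix distinct players $o$ and $k$. The chains from $o$ to $o$ are closed under inversion and composition, and $(\kappa^{ok}_y)^{-1}\circ\kappa^{ok}_x$ sends $x$ to $y$. By Claim 3 and Lemma 2 in the Appendix, there are an open interval $U\ni0$ and a continuous, strictly increasing $w:U\to\mathbb R$ such that
$$w\circ\sigma-w\ \text{ is constant on }U\cap\sigma^{-1}(U)\text{ for each chain }\sigma\text{ from }o\text{ to }o.\tag{8}$$

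For each player $i$ and each $x\in\mathbb R$, choose a chain $\rho_{i,x}$ from $i$ to $o$ that sends $x$ to $0$. The function $w\circ\rho_{i,x}$ is defined on an open interval around $x$. By (8) applied to $\rho_{i,x'}\circ\rho_{i,x}^{-1}$, two such functions differ by a constant where both are defined. Their increments therefore determine one continuous, strictly increasing function $u_i$ on $\mathbb R$ with $u_i(0)=0$.

Let $\gamma$ be a path map from $i$ to $j$. By (8) applied to $\rho_{j,\gamma(x)}\circ\gamma\circ\rho_{i,x}^{-1}$, the function $u_i-u_j\circ\gamma$ is constant near each $x$ in its domain. Hence it is constant. ∎

**Claim 5.** If $(x,y)\in\Gamma_{ij}(a,b)$, then $u_i(x)-u_i(a)=u_j(y)-u_j(b)$.

*Proof of Claim 5.* Let $c_{ij}(a,b)$ be the constant in Claim 4, and let
$$D_{ij}(a,b):=c_{ij}(a,b)-u_i(a)+u_j(b).$$
We show that $D_{ij}=0$. By (P1) and (P2), $D_{ij}(a,0)=D_{ij}(0,b)=0$.

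Take $k\ne i,j$, $(p,q)\in\Gamma_{ij}(a,b)$, and $(a',t)\in\Gamma_{ik}(a,0)$. The cube $[a,b,0;(p,q),(a',t),(b,0)]$ has upper paths $\Gamma_{ij}(a',b)$, $\Gamma_{ik}(p,0)$, and $\Gamma_{jk}(q,t)$. Since (5) has a solution,
$$c_{ij}(a',b)+c_{jk}(q,t)=c_{ik}(p,0)=u_i(p).$$
Substituting $u_i(p)=c_{ij}(a,b)+u_j(q)$ and $u_i(a')=u_i(a)+u_k(t)$ yields
$$D_{ij}(a',b)+D_{jk}(q,t)=D_{ij}(a,b).\tag{9}$$

First let $a=0$. Let $W$ be the range of $\kappa^{ik}_0$, which is an open interval around $0$. Fix $t\in W$ and the corresponding $a'$. Since $(0,b)\in\Gamma_{ij}(0,b)$, the number $q$ can vary over a neighborhood of $b$. By (9), $D_{jk}(\cdot,t)$ is constant near every $b$. Hence $D_{jk}(\cdot,t)=D_{jk}(0,t)=0$ for each $t\in W$.

Now let $a$ be arbitrary. For $a'$ near $a$, we have $t=\kappa^{ik}_a(a')\in W$, so (9) gives $D_{ij}(a',b)=D_{ij}(a,b)$. Thus $D_{ij}(\cdot,b)$ is locally constant, and it equals $D_{ij}(0,b)=0$. ∎

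By (4) and Claim 5, $\varphi$ satisfies (3). We show that $\varphi(v|_T)=Sh^u(v|_T)$ by induction on $|T|$. Both solutions assign zero outside $T$, and they agree when $|T|\le1$. For larger $T$, (3) and the induction hypothesis show that
$$u_i(\varphi_i(v|_T))-u_i(Sh^u_i(v|_T))$$
is the same for all $i\in T$. By efficiency, it is zero. Hence $\varphi=Sh^u$.

For uniqueness, suppose that another profile $u'$ satisfies the equation in Claim 5, as it must if $\varphi=Sh^{u'}$. Let $h_i=u_i'\circ u_i^{-1}$. The paths $\Gamma_{ij}(a,0)$ show that, for each $p\in u_i(\mathbb R)$,
$$h_i(p+t)=h_i(p)+h_j(t)\quad\text{for all }t\text{ near }0.$$
The monotone function $h_i$ is differentiable somewhere. Hence $h_j'(0)$ exists, and $h_i'(p)=h_j'(0)$ for every $p$. Thus all $h_i$ are linear with the same positive slope. ∎

## 4 Equal Treatment and Continuity

We now drop the null player property and monotonicity. In their place, we impose the two axioms that Young (1987) combines with consistency in bankruptcy problems.

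**Equal Treatment**: If $i$ and $j$ are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

**Continuity**: $\varphi$ is jointly continuous in the worths of all coalitions.

**Theorem 2.** Let $|N|\ge3$. A solution $\varphi:\mathcal V\to\mathbb R^N$ satisfies *efficiency*, *equal treatment*, *continuity*, and *consistency* if and only if $\varphi=Sh^u$ for a common utility $u$. The utility is unique up to a positive factor.

The task is to recover the two properties that were dropped. Claim 6 derives the null player property. Claims 7 and 8 show that a path can fail to be strictly monotone only if the solution treats two different stand-alone worths as equal. Claims 9 and 10 rule this out for nearby worths, which suffices.

*Proof.* $(\Leftarrow)$ Efficiency and consistency follow from Theorem 1, and continuity from Lemma 1. If $i$ and $j$ are symmetric, exchanging them preserves (1). By uniqueness, $\Pi(N\setminus i)=\Pi(N\setminus j)$, which gives equal treatment.

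$(\Rightarrow)$ Let $\varphi$ satisfy the four axioms.

**Claim 6.** $\varphi$ satisfies the null player property.

*Proof of Claim 6.* We use induction on the number of players who are not null. If there are none, efficiency and equal treatment give $\varphi(v)=0$. Otherwise, let $k$ be null, let $j$ be not null, and put $w=R^{\{j,k\}}(v)$.

Since $v|_{N\setminus k}=v$, we have $w(j)=w(\{j,k\})$. By efficiency and the induction hypothesis,
$$w(k)=\varphi_j(v|_{N\setminus j})+\varphi_k(v|_{N\setminus j})=0.$$
Hence every player other than $j$ is null in $w$, and all these players receive the same payoff. By consistency and efficiency, $\varphi_j(w)+\varphi_k(w)=w(N)$. The payoffs outside $\{j,k\}$ thus sum to zero. Since $|N|\geq3$, the common payoff is zero, and $\varphi_k(v)=\varphi_k(w)=0$. ∎

Paths, cubes, (4), (5), and (P2) are now available, and $f_{ij}$ and $x(E)$ are continuous in all their data. By equal treatment, $\Gamma_{ij}(a,a)$ is the diagonal $\Delta$. Hence, for all $p,q,r\in\mathbb R$,
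$$C(p,q,r):=[0,0,0;(p,p),(q,q),(r,r)]$$
is a cube. Its upper paths are $\Gamma_{ij}(q,r)$, $\Gamma_{ik}(p,r)$, and $\Gamma_{jk}(p,q)$.

**Claim 7.** If a cube has $x_j(E)=x_k(E)$ for all $E$, then its first two upper paths coincide.

*Proof of Claim 7.* The point $(x_i(E),x_j(E))$ lies on both paths. A path has exactly one point with each coordinate sum, so it suffices to show that $s(E):=x_i(E)+x_j(E)$ takes every real value.

The number $s(E)$ determines this point, and hence determines $E=x_i(E)+2x_j(E)$. So $s$ is continuous and injective, and therefore strictly monotone. If it had a finite limit as $E\to+\infty$ or $E\to-\infty$, the point would converge by continuity of $f_{ij}$. Then $E$ would converge too, a contradiction. ∎

In the games of $C(a,a,b)$, players $j$ and $k$ are symmetric, so Claim 7 gives $\Gamma_{ij}(a,b)=\Gamma_{ik}(a,b)$. Exchanging coordinates shows that the first player can be replaced as well. With at least three players, such replacements connect all ordered pairs. We may therefore write $\Gamma(a,b)$ and $f=(f_1,f_2)$ without player indices.

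The next property is a form of the quadruple condition used by Debreu (1958).

**Claim 8.** If $(y,z)$ and $(y',z')$ lie on the same path, then $\Gamma(y,y')=\Gamma(z,z')$.

*Proof of Claim 8.* Let the path be $\Gamma(a,b)$. The cube $[a,a,b;(z,z),(y,z),(y',z')]$ has upper paths $\Gamma(y,y')$, $\Gamma(z,z')$, and $\Gamma(z,z)=\Delta$. Thus $x_j(E)=x_k(E)$ for all $E$, and Claim 7 applies. ∎

Write $a\equiv b$ if $\Gamma(a,b)=\Delta$. This relation is reflexive, symmetric, and closed in $\mathbb R^2$. We record four facts.

- **(a)** *If two points of a path share one coordinate, their other coordinates are related by $\equiv$.* This follows from Claim 8.
- **(b)** *If $a\equiv0$, then $a=0$.* This follows from (P2).
- **(c)** *If $(0,0)\in\Gamma(a,b)$, then $a\equiv b$.* The cube $[a,b,0;(0,0),(a,0),(b,0)]$ has upper paths $\Gamma(a,b)$, $\Delta$, and $\Delta$. Hence $(E/3,E/3)\in\Gamma(a,b)$ for all $E$.
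- **(d)** *If $a\equiv b$, then $\Gamma(a,c)=\Gamma(b,c)$ for all $c$.* This is Claim 7 for $C(a,b,c)$.

**Claim 9.** If one point $(p,q)$ of a path satisfies $p\equiv q$, then all its points do.

*Proof of Claim 9.* A path is connected, and such points form a closed subset. We show that this subset is open. Let $(y,z)$ be a point of the path close to $(p,q)$. By Claim 8 and (d),
$$\Gamma(p,y)=\Gamma(q,z)=\Gamma(p,z).$$

All upper paths of $C(p,q,p)$ equal $\Delta$, so this cube has $x_i(E)=E/3$. By continuity, the nearby cube $C(p,z,y)$ has $x_i(-3)<0<x_i(3)$. Choose $E$ with $x_i(E)=0$ in the latter cube.

Its upper paths are $\Gamma(z,y)$, $\Gamma(p,y)$, and $\Gamma(p,z)$. The last two coincide, so $(0,x_k(E))$ and $(x_j(E),x_k(E))$ lie on one path. By (a) and (b), $x_j(E)=0$. Hence $(0,0)\in\Gamma(z,y)$, and (c) gives $y\equiv z$. ∎

**Claim 10.** Both coordinates of $f(a,b,s)$ are strictly increasing in $s$.

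*Proof of Claim 10.* Let $c\ne0$. The path $\Gamma(c,0)$ contains $(c,0)$. By (b) and Claim 9, it contains no point $(y,z)$ with $y\equiv z$. In particular, $\Gamma(1,0)$ misses $\Delta$, so $f_1(1,0,s)>s/2$ for all $s$. Thus the open set
$$O:=\{(y,z):y<f_1(1,0,y+z)\}$$
contains $\Delta$.

Let $(y,z)\in O$ with $y>z$. Then $f_1(0,0,y+z)<y<f_1(1,0,y+z)$. By the intermediate value theorem, $(y,z)\in\Gamma(c,0)$ for some $c\in(0,1)$, so $y\not\equiv z$. Consequently, each real number has a neighborhood in which no two distinct numbers are related by $\equiv$.

By (a) and continuity, each coordinate of $f(a,b,\cdot)$ is therefore locally injective, and hence strictly monotone. For $m=1,2$, the difference $f_m(a,b,1)-f_m(a,b,0)$ is continuous in $(a,b)$, never vanishes, and equals $1/2$ at $(0,0)$. So it is always positive. ∎

Claims 6 and 10 allow us to repeat the proof of Theorem 1 from Claim 2 onward. Hence $\varphi=Sh^u$ for a profile that is unique up to scale. Since $(x,x)\in\Gamma(0,0)$ for all $x$, Claim 5 gives $u_i=u_j$. ∎

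The necessity parts of Theorems 1 and 2 use consistency only for $|S|=2$. Both theorems therefore also hold for the bilateral version of the axiom.

The axioms of Theorem 2 are independent. The zero solution violates only *efficiency*. A weighted Shapley value with unequal weights violates only *equal treatment*. Equal division of $v(N)$ violates only *consistency*, by Claim 6.

To drop *continuity*, let $h(x)=\min\{x,1\}+\max\{x-2,0\}$, which is constant on $[1,2]$. Starting from $\Pi(\emptyset)=0$, define $\Pi(S)$ and $x^S\in\mathbb R^S$ by
$$h(x^S_i)=\Pi(S)-\Pi(S\setminus i),\qquad\sum_{i\in S}x_i^S=v(S),\qquad h(x^S_i)=h(x_j^S)\Rightarrow x_i^S=x_j^S.$$
As $\Pi(S)$ increases, the sums allowed by the first condition form disjoint points or intervals that cover $\mathbb R$. So $\Pi(S)$ is unique, and the last two conditions determine $x^S$. Set $\varphi(v)=x^N$. The arguments given for $Sh^u$ show that $\varphi$ satisfies efficiency, equal treatment, the null player property, and consistency.

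Here $\Gamma(1,2)=\Delta$, so some additive game is not divided according to stand-alone worths. Hence $\varphi$ is not a $u$-Shapley value, and by Theorem 2 it is not continuous. Its payoffs are nevertheless nondecreasing, and thus continuous, in $v(N)$. Continuity in the grand coalition worth alone is therefore not enough in Theorem 2, and weak monotonicity is not enough in Theorem 1.

## 5 Homogeneity, Composition, and Proportionality

### 5.1 Characterizations

By Theorem 2, any further axiom becomes a condition on one function of one variable. We consider two such axioms. The second is adapted to TU-games by Funaki et al. (2025, 2026). We identify a payoff vector with the additive game that it generates.

**Homogeneity**: For each $v\in\mathcal V$ and each $\alpha>0$, $\varphi(\alpha v)=\alpha\varphi(v)$.

**Composition Up**: For each $v\in\mathcal V$ and each $\alpha\in\mathbb R$, $\varphi(v)=\varphi(v^\alpha)+\varphi\big(v-\varphi(v^\alpha)\big)$.

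**Corollary 1.** Let $|N|\geq 3$, and let $\varphi$ satisfy the axioms of Theorem 2.

1. $\varphi$ satisfies *homogeneity* if and only if $\varphi=Sh^u$, where $u(x)=x^p$ for $x\ge0$ and $u(x)=-\beta|x|^p$ for $x<0$, for some $p,\beta>0$.
2. $\varphi$ satisfies *composition up* if and only if it is the Shapley value.

*Proof.* Write $\varphi=Sh^u$.

(1) The solution $v\mapsto Sh^u(\alpha v)/\alpha$ has utility $x\mapsto u(\alpha x)$. By uniqueness, homogeneity is equivalent to $u(\alpha x)=\lambda(\alpha)u(x)$ for some positive function $\lambda$. Such a function is multiplicative and strictly increasing, so $\lambda(\alpha)=\alpha^p$ with $p>0$. The stated utilities are, up to scale, exactly the solutions.

(2) The Shapley value satisfies composition up because it is linear and assigns stand-alone worths in additive games. Conversely, $\alpha=v(N)$ gives $\varphi(v-\varphi(v))=0$. Apply this to the game defining $(x,y)=f(a,0,s)$. The residual game has stand-alone worths $a-x$ and $-y$, and zero payoffs. By (3), $u(a-x)=u(-y)$, so $x=a+y$. Then (3) for the original game gives $u(a+y)=u(a)+u(y)$. Since $a$ and $y=(s-a)/2$ are arbitrary, $u$ is linear. ∎

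### 5.2 Connection to Variable Populations and the Proportional Value

Let $\mathcal U$ be a set of at least three potential players. A solution $\psi$ now assigns payoffs to games $(S,v)$ on finite sets $S\subseteq\mathcal U$. It is *HM-consistent* if $\psi_i(T,v_T)=\psi_i(S,v)$ for each $i\in T\subseteq S$, where
$$v_T(Q)=v\big(Q\cup(S\setminus T)\big)-\sum_{k\in S\setminus T}\psi_k\big(Q\cup(S\setminus T),v\big)\qquad\text{for }\emptyset\ne Q\subseteq T.$$
The other axioms are imposed on each player set.

Claim 6 has no counterpart in this model. Equal division and the discounted Shapley values of Joosten (1996) satisfy efficiency, equal treatment, continuity, and HM consistency. Keeping the population fixed thus adds force to the axiom. We recover the characterizations in two settings.

- **(A)** $\psi$ is defined on all games. The *two-player condition* is that a null player in a two-player game receives zero. Utility profiles are as in Section 2.
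- **(B)** $\psi$ is defined on games in which all nonempty coalitions have positive worth, and it assigns positive payoffs. The *two-player condition* is that each player in an additive two-player game receives the stand-alone worth. A utility profile consists of continuous, strictly increasing functions $u_i:(0,\infty)\to\mathbb R$ with $u_i(1)=0$ and $u_i(0+)=-\infty$.

**Theorem 3.** Let $|\mathcal U|\ge3$. In each of settings (A) and (B), the following statements hold.

1. $\psi$ satisfies *efficiency*, *HM consistency*, the *two-player condition*, and *strict grand-coalition monotonicity* if and only if $\psi=Sh^u$ for some utility profile.
2. $\psi$ satisfies *efficiency*, *HM consistency*, the *two-player condition*, *equal treatment*, and *continuity* if and only if $\psi=Sh^u$ for a common utility.

The profile is unique up to a common positive factor.

*Proof.* $(\Leftarrow)$ Lemma 1 also holds in (B). There, each $u_i$ is unbounded below, and the left side of (1) increases from $0$ to $+\infty$. In both settings, $Q\mapsto\Pi(Q\cup(S\setminus T))-\Pi(S\setminus T)$ is the $u$-potential of $v_T$, which gives HM consistency. The remaining axioms are verified as before.

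$(\Rightarrow)$ Define paths and cubes from games with two and three players. HM consistency and efficiency give (4) and (5). In (A), the two-player condition is (P2), and strict monotonicity contains Claim 1. The rest of the proofs of Theorems 1 and 2 applies unchanged.

In (B), all worths and payoffs range over $(0,\infty)$, and $(a,b)\in\Gamma_{ij}(a,b)$. In statement 1, both coordinates of each path increase strictly by assumption.

In statement 2, Claim 7 holds because the continuous function $s(E)$ lies between $E/2$ and $E$. Using stand-alone worths $1$ in $C(p,q,r)$, we again find that paths do not depend on the players and that Claim 8 holds. Since $(a,b)\in\Gamma(a,b)$, the relation $a\equiv b$ implies $a=b$. By (a), each coordinate of a path is injective. It is also continuous and positive, and it tends to $0$ as $s\to0$. So it is strictly increasing.

In either case, (P1) and (P3) follow as in Claim 2. After taking logarithms of all worths and payoffs, the inclusion $(a,1)\in\Gamma_{ij}(a,1)$ becomes (P2). Claims 3–5 and the uniqueness argument then give functions $u_i$ on $(0,\infty)$ with $u_i(1)=0$ such that
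$$u_i(x)-u_j(y)=u_i(a)-u_j(b)\quad\text{on }\Gamma_{ij}(a,b).$$
If $u_i(0+)$ were finite, letting $x+y\to0$ would make the right side independent of $(a,b)$, which is impossible. So $u_i(0+)=-\infty$. The induction at the end of the proof of Theorem 1 gives $\psi=Sh^u$. Under equal treatment, $\Gamma(1,1)$ is the diagonal, so the utility is common. ∎

For $u=\log$, equation (3) says that contributions are balanced in ratios. This gives the proportional value of Ortmann (2000) and Feldman (1999), which coincides with the proportional division value for two players.

**Corollary 2.** In setting (B), a solution satisfying the axioms in statement 2 of Theorem 3 is *homogeneous* if and only if it is the proportional value or $Sh^u$ with $u(x)=1-x^{-p}$ for some $p>0$.

*Proof.* As in Corollary 1, homogeneity is equivalent to $u(\alpha x)=\lambda(\alpha)u(x)+u(\alpha)$ for some positive function $\lambda$. The listed utilities satisfy this equation. Conversely, exchanging $\alpha$ and $x$ gives $\lambda=1+\theta u$ for a constant $\theta$. If $\theta=0$, then $u$ is a multiple of $\log$. Otherwise $\lambda$ is continuous and multiplicative, so $u(x)=(x^q-1)/\theta$ for some $q$. The condition $u(0+)=-\infty$ forces $q<0$. ∎

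## 6 Conclusion

We have determined all solutions of TU-games on a fixed set of at least three players that satisfy efficiency, equal treatment, continuity, and HM nullified-game consistency. Each of them balances contributions in a utility scale that the solution itself determines. The two-player formulas assumed in the classical characterizations of the Shapley value and the proportional value serve only to choose this scale.

Our proofs use games that need not be superadditive, so they do not cover smaller domains such as convex games. We have also not classified the variable-population solutions that fail the two-player condition, or the solutions that are consistent for other reduced games. These remain natural questions.

## Appendix: A Local Form of Hölder's Theorem

The following lemma adapts the counting argument of Hölder (1901) to maps that are only partially defined. Partial maps are needed because utilities may be bounded.

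**Lemma 2.** Let $\mathcal T$ be a set of increasing homeomorphisms between open intervals of $\mathbb R$, closed under inversion and under compositions with nonempty domain. Suppose that

1. for all $x,y\in\mathbb R$, some member of $\mathcal T$ sends $x$ to $y$;
2. each member of $\mathcal T$ with a fixed point is the identity on its domain.

Then there are an open interval $U\ni0$ and a continuous, strictly increasing $w:U\to\mathbb R$ such that, for each $\sigma\in\mathcal T$, $w\circ\sigma-w$ is constant on $U\cap\sigma^{-1}(U)$.

*Proof.* **Step 1: small steps.** For each $x$, choose $\tau_x\in\mathcal T$ with $\tau_x(0)=x$. For some $r>0$, uncountably many of these maps are defined on $[-2r,2r]$. The space of continuous functions on this interval is separable. Hence one of the maps, $\tau$, is a uniform limit of others, $\tau^{(n)}$, with $\tau^{(n)}(0)\ne\tau(0)$.

Let $g_n=\tau^{-1}\circ\tau^{(n)}$ if $\tau^{(n)}(0)>\tau(0)$, and $g_n=(\tau^{(n)})^{-1}\circ\tau$ otherwise. For large $n$, the map $g_n$ is defined on $[-r,r]$, and these maps converge uniformly to the identity there. Since $g_n(0)>0$, condition 2 gives $g_n(x)>x$ throughout its domain. Put $U=(-r,r)$.

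**Step 2: counting steps.** The iterates of $-r$ under $g_n$ pass $r$ after finitely many steps. Let $L_n$ increase linearly from $0$ to $1$ on $[-r,g_n(-r)]$, and extend it by $L_n(g_n(x))=L_n(x)+1$. Then $L_n$ is continuous and strictly increasing on $U$. For $x,y\in U$ and each integer $m$, we have $L_n(y)-L_n(x)=m$ if and only if $y=g_n^m(x)$.

For $\sigma\in\mathcal T$, consider $L_n\circ\sigma-L_n$ on the interval $U\cap\sigma^{-1}(U)$. If it takes an integer value $m$ at $x$, then $g_n^{-m}\circ\sigma$ fixes $x$. By condition 2, the function equals $m$ near $x$. So it is either constant or never an integer. In both cases,
$$\big|\,[L_n(\sigma(y))-L_n(\sigma(x))]-[L_n(y)-L_n(x)]\,\big|\le1\qquad\text{for }x,y\in U\cap\sigma^{-1}(U).\tag{10}$$

**Step 3: the limit.** Let $M_n=L_n(r/2)-L_n(0)$. Since $g_n$ tends uniformly to the identity, $M_n\to\infty$. Put $w_n=(L_n-L_n(0))/M_n$.

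By condition 1, each point of $U$ has a neighborhood in $U$ that some $\sigma$ maps into $(0,r/2)$. By (10), $w_n$ varies by at most $1+1/M_n$ on that neighborhood. Hence the $w_n$ are uniformly bounded on compact subsets of $U$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $w$ with $w(0)=0$ and $w(r/2)=1$. Dividing (10) by $M_n$ shows that $w\circ\sigma-w$ is constant on $U\cap\sigma^{-1}(U)$.

If $w$ had a jump at one point, this property and condition 1 would give a jump at every point, which is impossible for a monotone function. If $w$ were constant near one point, it would be constant near every point, contradicting $w(0)\ne w(r/2)$. Thus $w$ is continuous and strictly increasing. ∎
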